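# Soundness in One Sentence: An Affine Theory of Transparent Truth That Proves All Its Theorems True

Claude

*Autonomous unpublished manuscript*

## Abstract

Ford's grounded arithmetic instantiates a quantifier only at terms already shown to be numbers. It proves neither its consistency nor the sentence that all its theorems are true. This paper keeps that typing discipline and lets every hypothesis, other than an equation or inequation, be used at most once. The result is a consistent, recursively axiomatized theory SUT. It has cut, explosion, implication introduction, total addition and multiplication, and a type-free truth predicate that satisfies the whole T-schema. SUT derives the single sentence

$$\forall x\,(\mathrm{Pr}(x)\to \mathrm{Tr}(x)),$$

where Pr is its own predicate of provability by derivation trees. No axiom or rule mentions provability. The induction rule is not the usual one: starting an induction consumes a copy of the hypothesis "1 is a number", and a circular appeal to the conclusion is allowed at the same price.

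The fragment SUA, without truth and with well-founded inductions only, is an axiomatization of Peano arithmetic with contraction deleted. SUA derives its own uniform reflection principle for all formulas, and SUT is conservative over it. These results persist when finitely many true quantifier-free axioms are added.

Two restrictions are shown to be necessary for these calculi. Proofs must not share subproofs at no cost in length. And although multiplication is total, no function that lengthens its argument by an amount tending to infinity, such as squaring, can be made total.

## 1 Introduction

A theory that has a truth predicate and can describe its own proofs can state its soundness in one sentence: every provable sentence is true. Two classical results stand against proving that sentence. It yields consistency, which Gödel's second theorem withholds. It also yields every instance of reflection, $\mathrm{Pr}(\ulcorner A\urcorner)\to A$, and Montague [17] showed that reflection is inconsistent with necessitation. Montague's obstacle is the harder one. It needs only the first derivability condition, so it applies even to the theories of Willard [23] and Pakhomov [19], which do prove their own consistency. This paper asks whether a change of logic allows a theory to prove the soundness sentence outright.

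Ford [8] tests one such change. His Reflective Grounded Arithmetic (RGA) has truth-value gaps, and it instantiates a universal at a term $t$ only after deriving the typing judgment $t\ \mathsf N$, "$t$ is a number". He shows that the second theorem survives in RGA, and that RGA's soundness is derivable proof by proof but not as one sentence [8, §5.8]. His derivation also shows where to look next. At its decisive step, one typing hypothesis is used twice.

**Takeaways.** Section 3 defines Single-Use Truth (SUT) and its fragment Single-Use Arithmetic (SUA). Throughout, Pr is provability in SUT by derivation trees, coded as strings.

(a) *SUT proves its own soundness.* It derives $\mathrm{Tr}(\ulcorner A\urcorner)\leftrightarrow A$ for every sentence $A$, including sentences that contain Tr (Lemma 3.5). It derives $\forall x(\mathrm{Pr}(x)\to\mathrm{Tr}(x))$ (Theorem 5.1). It is consistent, and its Tr-free theorems are true (Corollary 6.2).

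(b) *A contraction-free fragment of Peano arithmetic proves its own full uniform reflection principle.* SUA does so without a truth predicate and without circular reasoning (Theorem 6.1). Adding contraction to SUA gives Peano arithmetic (Proposition 3.6).

(c) *The derivability conditions are no obstacle.* If the checker also accepts a redundant necessitation rule, soundness remains derivable, and provability obeys all the modal principles of S4 (Theorem 7.1).

(d) *The restrictions are forced.* SUT proves total every term $f$ whose binary length provably satisfies $|f(x)|\le|x|+O(1)$. No consistent finite extension keeps its own uniform reflection and proves total a term with $f(x)>x$ and $|f(x)|-|x|\to\infty$. Reflection is also underivable for proofs written as lists with reusable lines (Theorem 8.1).

| | RGA [8] | SUT |
|---|---|---|
| instantiation needs a typing premise | yes | yes |
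| contraction | all hypotheses | equations and inequations |
| implication introduction | decided hypotheses | all hypotheses |
| T-schema | fails at ungrounded sentences | holds |
| reflection | fails at $0=1$ | holds for every formula |
| soundness as one sentence | underivable | derivable |

**Kinds of claim.** Three levels are kept apart: statements of the metatheory, theorems of a classical base theory E, and derivations in SUT or SUA. The proofs are not machine-checked. SUT is not an extension of RGA, so nothing here conflicts with Ford's theorems.

**What is new.** Dropping contraction is known to block the Liar [11, 24] and the formalized second theorem [4]. Blocking an argument against soundness does not supply a proof of soundness. I know of no earlier consistent, recursively axiomatized arithmetic that derives full reflection for its ordinary proof predicate, and none with the full T-schema that derives its soundness sentence. The proof here is a self-interpreter that runs any derivation and spends no more typing hypotheses than that derivation does, apart from a single one at the start. Section 9 credits the ideas it borrows.

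**Outline.** Section 2 fixes the background and Section 3 the calculus. Section 4 shows how to run a derivation one step at a time. Sections 5 and 6 prove the main theorems. Section 7 treats the derivability conditions and Section 8 the limits. Sections 9 and 10 discuss related work and conclude.

## 2 Background

### 2.1 Where a number is used twice

Let $G$ be the Gödel sentence, which says $\forall p\,\neg\mathrm{Chk}(p,\ulcorner G\urcorner)$ for the proof checker Chk. Ford's proof [8, §5.4] assumes $v\ \mathsf N$ and that $v$ is a proof of $G$. It builds a proof $e\cdot v\cdot(\sigma\cdot v)$ of $0=1$ and instantiates the consistency sentence there. Typing that term uses $v\ \mathsf N$ twice. Montague's argument has the same feature. A proof $p$ of $G$ serves once as a witness for $\mathrm{Pr}(\ulcorner G\urcorner)$ and, after reflection, once more as an instance of $G$.

The usual soundness proof also reuses hypotheses. To verify an induction rule, it applies the truth of the induction step many times. A theory without contraction therefore needs a different soundness proof.

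### 2.2 The decided base

Write $|n|$ for the binary length of $n$, with $|0|=0$. Put $\exp_0(x)=x$ and $\exp_{j+1}(x)=2^{\exp_j(x)}$. EA is elementary arithmetic, $\mathrm I\Delta_0+\exp$.

Terms are built from variables, a numeral $\bar n$ for each $n$, and finitely many function symbols, among them $+$, $\cdot$, $2^x$ and $|x|$. Numerals are constants, of depth 0. A *literal* is $s=t$ or $s\ne t$. A *clause* is a finite multiset of literals, read as a disjunction.

Fix a finite set E of true clauses that includes the equality axioms and the clause $x=y,\ x\neq y$. "E proves" refers to classical first-order logic, with E and the *numeral equations* $\overline{n+1}=\bar n+1$ as axioms. Two properties are required.

- **(E1)** E proves EA, together with a definition of each function symbol as an elementary function. So there is a constant $c\geq 1$ such that E proves $f(\vec x)\le\exp_c(\max\vec x)$ for every symbol $f$.
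- **(E2)** Every elementary function is given, provably in E, by a term. So every elementary relation is given by an equation.

A definitional extension $\mathrm E_0$ of EA with these properties is obtained in the standard way. EA is finitely axiomatizable [9, 12]. Add a symbol $U(e,x,b)$ for the output of machine $e$ on input $x$ if it halts within $b$ steps, and 0 otherwise. Every elementary function is then a term $U(\bar e,\langle\vec x\rangle,\exp_k(\langle\vec x\rangle))$ for fixed $e,k$. Finally, remove the bounded quantifiers from the finitely many axioms with least-witness functions.

All results hold for every finite set $\mathrm E\supseteq \mathrm E_0$ of true clauses. Each elementary condition, such as $s<t$, is treated below as a single equation.

### 2.3 Codes

Syntactic objects are strings over a finite alphabet, with numerals written in binary. Each symbol is a block of a fixed number of bits beginning with 1. A string is identified with the number that has this binary expansion, so lengths add under concatenation. A derivation is written as its last inference, with that inference's data and conclusion, followed by its subderivations in brackets. The term $\ulcorner A(\dot{\vec y})\urcorner$ gives the code of $A$ with the numerals of $\vec y$ substituted.

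A closed term *evaluates within* $W$ if all its subterms have values at most $W$. This relation and the resulting value are elementary in the term and $W$. E proves that evaluation commutes with each function symbol. Hence E proves the following.

1. If $W\ge\exp_{cD}(M)$, every closed term of depth at most $D$ with numerals at most $M$ evaluates within $W$.
2. For a fixed term $t(\vec y)$, its numeral instance evaluates within the sum of the subterms of $t(\vec y)$. Whenever that instance evaluates, its value is $t(\vec y)$.
3. A numeral equation, or a closed instance of a clause of E, contains a true literal whenever its terms evaluate. This uses the finiteness of E.

## 3 The calculus

### 3.1 Formulas, sequents and rules

Formulas are built from literals, $\mathrm{Tr}(t)$ and $\neg\mathrm{Tr}(t)$ by the multiplicative connectives $\otimes$, ⅋, the additive connectives $\&$, $\oplus$, and $\forall$, $\exists$. The formulas $\mathrm{Tr}(t)$ and $\neg\mathrm{Tr}(t)$ do not count as literals. Negation is defined by De Morgan's laws. $A\to B$ is $\neg A\mathbin{⅋}B$, and $A\leftrightarrow B$ is $(A\to B)\otimes(B\to A)$. Free and bound variables come from separate alphabets. A *name* is a free variable or a numeral, and $v$ ranges over names.

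A *sequent* $\Theta\vdash\Gamma$ consists of a multiset $\Theta$ of terms and a multiset $\Gamma$ of formulas. Each $t$ in $\Theta$ is a typing hypothesis $t\ \mathsf N$. Any other hypothesis $A$ appears as $\neg A$ in $\Gamma$. For $\Theta=t_1,\dots,t_n$, let $\lVert\Theta\rVert$ be the term $|t_1|+\dots+|t_n|$, which is 0 if $n=0$. A copy of the numeral 1 in $\Theta$ is a *token*.

The truth rule uses ten *truth clauses* $(\gamma,\Phi)$ in the variables $x,a,b,w$. Here $\mathrm{inst}(\ulcorner Qz\,B(z)\urcorner,n)=\ulcorner B(\bar n)\urcorner$.

| condition $\gamma(x,a,b,w)$ | formula $\Phi(x,a,b,w)$ |
|---|---|
| $x$ is a sentence $s=t$ (or $s\neq t$), and $s,t$ evaluate within $w$ to $a,b$ | $a=b$ (or $a\ne b$) |
| $x$ is a sentence $\mathrm{Tr}(s)$ (or $\neg\mathrm{Tr}(s)$), and $s$ evaluates within $w$ to $a$ | $\mathrm{Tr}(a)$ (or $\neg\mathrm{Tr}(a)$) |
| $x$ is the sentence $a\circ b$, for a binary connective $\circ$ | $\mathrm{Tr}(a)\circ\mathrm{Tr}(b)$ |
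| $x$ is a sentence $Qz\,B$, for a quantifier $Q$ | $Qy\,\mathrm{Tr}(\mathrm{inst}(x,y))$ |

E proves that the value of $x$ determines at most one clause whose condition can hold, and determines the numeral instance of its $\Phi$.

**Definition 3.1.** The basic rules are the following.

| rule | premises | conclusion |
|---|---|---|
| ax | | $\vdash C$, for $C$ a numeral equation or an instance of a clause of E |
| id | | $\vdash s\ne t,\ \neg\mathrm{Tr}(s),\ \mathrm{Tr}(t)$ |
| wk | $\Theta\vdash\Gamma$ | $\Theta,\Theta'\vdash\Gamma,\Gamma'$ |
| cut | $\Theta\vdash\Gamma,A$ and $\Theta'\vdash\Gamma',\neg A$ | $\Theta,\Theta'\vdash\Gamma,\Gamma'$ |
| case | $\Theta\vdash\Gamma,s=t$ and $\Theta\vdash\Gamma,s\ne t$ | $\Theta\vdash\Gamma$ |
| let | $\Theta\vdash\Gamma,y\ne t$ | $\Theta\vdash\Gamma$ |
| size | $\Theta,\Xi'\vdash\Gamma$ | $\Theta,\Xi\vdash\Gamma,\ \neg(\lVert\Xi'\rVert\le\lVert\Xi\rVert)$ |
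| one | $\Theta,1\vdash\Gamma$ | $\Theta\vdash\Gamma$ |
| $\otimes$ | $\Theta\vdash\Gamma,A$ and $\Theta'\vdash\Gamma',B$ | $\Theta,\Theta'\vdash\Gamma,\Gamma',A\otimes B$ |
| ⅋ | $\Theta\vdash\Gamma,A,B$ | $\Theta\vdash\Gamma,A\mathbin{⅋}B$ |
| $\&$ | $\Theta\vdash\Gamma,A$ and $\Theta\vdash\Gamma,B$ | $\Theta\vdash\Gamma,A\mathbin{\&}B$ |
| $\oplus$ | $\Theta\vdash\Gamma,A_i$ | $\Theta\vdash\Gamma,A_1\oplus A_2$ |
| $\forall$ | $\Theta,y\vdash\Gamma,A(y)$ | $\Theta\vdash\Gamma,\forall x\,A(x)$ |
| $\exists$ | $\Theta\vdash\Gamma,A(v)$ | $\Theta,v\vdash\Gamma,\exists x\,A(x)$ |
| tr | $\Theta\vdash\Gamma,\pm\Phi(\vec v)$ | $\Theta\vdash\Gamma,\ \neg\gamma(\vec v),\ t\ne v_0,\ \pm\mathrm{Tr}(t)$ |

In (let) and ($\forall$), the eigenvariable $y$ occurs neither in the conclusion nor in $t$. In (tr), $(\gamma,\Phi)$ is a truth clause, $v_0$ stands in the place of $x$, and $\pm$ is negation in both places or in neither.

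By (size), typing hypotheses may be traded for others of no greater total length. The rule (one) says that 1 is a number, and it is the only source of new length. A derivation without (one) is *pure*.

For a sequent $S$, write $1+S$ for $S$ with a token added, and $S+\delta$ for $S$ with the literal $\delta$ added on the right.

**Definition 3.2.** Let $S(\vec y)$ be a sequent whose free variables are among the *parameters* $\vec y=y_0,\dots,y_k$. A *body* for $S$ is a pure derivation of $S(\vec y)$, in which no parameter is an eigenvariable, with two further kinds of leaf:

$$\text{free calls}\quad S(\vec v)+\neg(v_0<y_0),\qquad\qquad\text{paid calls}\quad 1+S(\vec v).$$

The rule (ind) infers $1+S(\vec v)$ from a body and discharges its calls. Bodies may contain further (ind) inferences. A call belongs to the nearest (ind) below it, and the variables of a body are local to that body.

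An (ind) inference is *well-founded* if $k\geq 1$, every free call has $y_1$ as its $v_1$, and every paid call is followed at once by a weakening that adds $\neg(v_1<y_1)$.

Free calls are the induction hypothesis of an ordinary strong induction on $y_0$. A paid call may use any instance, but it consumes a token, and a body cannot use (one) to make tokens. A well-founded inference is a lexicographic induction on $(y_1,y_0)$.

**Definition 3.3.** SUT has the basic rules and (ind). SUA is the part of SUT in which Tr does not occur and every (ind) is well-founded. A *proof* of a sentence $A$ is a derivation of $\vdash A$ with no undischarged calls. The equation $\mathrm{Chk}(p,x)$ says that $p$ is an SUT proof of the sentence $x$, and $\mathrm{Pr}(x)$ is $\exists p\,\mathrm{Chk}(p,x)$.

### 3.2 Derived rules

**Lemma 3.4.** The following hold by pure derivations. Parts 1–3 do not use (ind), and they stay in SUA when Tr is absent.

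1. Literals can be contracted. If E proves a clause $C$, then $\vdash C$.
2. $\vdash\neg A,A$ and $\vdash s\ne t,\neg A(s),A(t)$. From a sequent $S(s)$ one can infer $S(t)+(s\ne t)$.
3. Arbitrary terms may replace the names in ($\exists$), (tr), (ind) and calls. They may also be substituted for the free variables of a derivable sequent.
4. Let $\nu(\vec y)$ be a term. Suppose $S(\vec y)$ has a pure derivation, with no $y_i$ as an eigenvariable, from leaves
$$S(\vec t)+\neg(\nu(\vec t)<\nu(\vec y))\qquad\text{and}\qquad 1+S(\vec t).$$
Then every $1+S(\vec t)$ has a pure derivation. The (ind) used is well-founded if, for some term $\rho$, each leaf of the first kind also carries $\rho(\vec t)\neq\rho(\vec y)$ and each leaf of the second kind also carries $\neg(\rho(\vec t)<\rho(\vec y))$.

*Proof.* (1) Apply (case) to $\Theta\vdash\Gamma,\delta,\delta$ and the weakened axiom $\Theta\vdash\Gamma,\delta,\neg\delta$. This gives $\Theta\vdash\Gamma,\delta$.

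If E proves $C$, then by Herbrand's theorem finitely many (ax) clauses imply $C$ propositionally. Working upward from $\vdash C$, apply (case) to every equation in them or in $C$. At a leaf, consider the valuation that makes the added literals false. Either it falsifies one of the (ax) clauses, all of whose literals have then been added, or it makes some $\delta$ in $C$ true, and $\neg\delta$ has been added. In both cases the leaf follows from (ax) by contraction of literals and weakening.

(2) Derive $\vdash s\ne t,\neg A(s),A(t)$ by induction on $A$. Part 1 and (id) cover the atomic cases. For a connective, apply its rule and the dual rule, and contract $s\neq t$. For a quantifier, ($\exists$) adds a typing hypothesis $y$ and ($\forall$) discharges it. Identity follows by taking $s=t=0$. For the last claim, cut each formula of $S(s)$ against such a sequent, and change the typing hypotheses by (size) and part 1.

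(3) Replace the terms by fresh variables using part 2, apply the rule, and replace the variables by the terms again. Contract the literals $y\ne t$ and remove them by (let). For substitution, rename the variable to a fresh one throughout the derivation, and then use part 2 and (let).

(4) Take $\rho=0$ if no $\rho$ is given. Apply (ind), with parameters $z_0,z_1,\vec y$, to
$$S(\vec y)+(z_0\ne\nu(\vec y))+(z_1\ne\rho(\vec y)).$$
A free call at $(\nu(\vec t),z_1,\vec t)$ gives a leaf of the first kind. A paid call at $(\nu(\vec t),\rho(\vec t),\vec t)$, weakened as in Definition 3.2 if $\rho$ is given, gives a leaf of the second kind. Both come with the two displayed literals added, by parts 1 and 3. These literals contain no eigenvariable, so they can be carried to the root and contracted. Take the conclusion of (ind) at $(\nu(\vec t),\rho(\vec t),\vec t)$. ∎

To derive a sequent *under the assumption* $\delta$ is to derive it with $\neg\delta$ added. By part 1, a side literal that E refutes from the assumptions can be removed. By (case), an argument may split into finitely many elementary cases that E proves exhaustive, and every case keeps all the typing hypotheses. Both moves are used below without comment.

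Suppose E proves $|f(\vec x)|\le\sum_i|x_i|+k$ for a fixed $k$. Then ($\exists$), (size), $k$ uses of (one) and ($\forall$) give $\vdash\forall\vec x\,\exists z\,(z=f(\vec x))$. So successor, addition and multiplication are total in SUA. In the same way any typing hypothesis $\bar n$ can be removed. SUA therefore proves every true sentence $\exists x\,\delta(x)$ with $\delta$ a literal. In particular, if SUT proves $A$, then SUA proves $\mathrm{Pr}(\ulcorner A\urcorner)$.

**Lemma 3.5.** The following have pure derivations without (ind).

1. For each truth clause, both implications between $\mathrm{Tr}(t_0)$ and $\Phi(\vec t)$, under the assumption $\gamma(\vec t)$.
2. For each formula $A(\vec y)$, both implications between $\mathrm{Tr}(\ulcorner A(\dot{\vec y})\urcorner)$ and $A(\vec y)$.

*Proof.* (1) Apply the two forms of (tr) to $\vdash\neg\Phi(\vec t),\Phi(\vec t)$.

(2) Use induction on $A$. If $A$ is a literal or $\pm\mathrm{Tr}(s)$, apply part 1 with $w$ the sum of the subterms of $A$. E proves $\gamma$ there, by §2.3. Otherwise apply part 1 for the main connective or quantifier, and then the induction hypothesis inside it. Every connective and quantifier is monotone, by its rule and the dual rule. For a quantifier, also use Lemma 3.4(2) and the theorem $\mathrm{inst}(\ulcorner Qz\,B(z,\dot{\vec y})\urcorner,y')=\ulcorner B(\dot y',\dot{\vec y})\urcorner$ of E. ∎

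By the same monotonicity, $A$ and $\mathrm{Tr}(\ulcorner A\urcorner)$ can replace each other inside any formula. Truth is transparent.

### 3.3 SUA and Peano arithmetic

**Proposition 3.6.** Read $\otimes$ and $\&$ as conjunction, and ⅋ and $\oplus$ as disjunction. Every theorem of SUA is a theorem of $\mathrm{PA}+\mathrm E$. SUA with contraction proves exactly the theorems of $\mathrm{PA}+\mathrm E$.

*Proof.* Ignore $\Theta$ and read $\Gamma$ as a disjunction. The basic rules become classically valid. A well-founded (ind) becomes lexicographic induction on a pair of numbers, which PA proves.

For the converse, let $I$ be $\exists y\,(y=1)$. From $\Theta,1\vdash\Gamma$ one gets $\Theta\vdash\Gamma,\neg I$, and $1\vdash I$ is derivable. So contraction of $\neg I$ gives contraction of tokens, by a pure derivation. Induction on $y$ now gives $1\vdash\exists z\,(z=y)$. The step uses one token for the call and one for the successor, and contracts them. Thus one token types every term. The classical rules are then available, purely, for sequents $1\vdash\Gamma$, and (ind) yields each induction axiom. The rule (one) removes the last token. ∎

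## 4 Running a derivation

This section reduces cuts near the root of a derivation until its last rule introduces a formula of the end sequent. Every reduction step either lowers a numerical weight or consumes a token.

### 4.1 Run derivations

**Definition 4.1.** A *run derivation* is a pure derivation, without undischarged calls, that may also use the following rules outside bodies. For each number $n$, the rule $(\mathrm{ind}_n)$ infers $S(\vec v)+\neg(v_0<\bar n)$ from a body for $S$.

A run derivation is *closed* if each free variable in a sequent, or in the data of an inference, is either an eigenvariable introduced lower down or a parameter of the body in which it occurs.

Substituting a numeral for a free variable preserves correctness. The substitution stops at bodies and at inferences that have this variable as their eigenvariable.

The *unfolding* $b[\vec m]$ of a body $b$ for $S$ is a run derivation of $S(\bar m_0,\dots,\bar m_k)$, formed as follows. Substitute the numerals of $\vec m$ for the parameters. Then justify each paid call by (ind) and each free call by $(\mathrm{ind}_{m_0})$, in both cases from a copy of $b$.

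The *weight* $\mu(d)\ge2$ is defined by the last rule of $d$. Here $\mu_i$ are the weights of the premises, and $N$ is the number of nodes of the body.

| last rule | weight |
|---|---|
| ax, id, ind | $2$ |
| $\mathrm{ind}_n$ | $2^{(N+1)^n}$ |
| cut | $\mu_1\mu_2$ |
| $\otimes$ | $\mu_1\mu_2+1$ |
| any other | $\max_i\mu_i+1$ |

The weight is elementary in $d$, and substitution of numerals does not change it. The definition treats (ind) and $(\mathrm{ind}_n)$ as leaves. By induction, a tree with at most $N$ nodes whose leaves weigh at most $K$, where $K\geq 2$, weighs at most $K^N$. Hence

$$\mu(b[\vec m])\le 2^{N(N+1)^{m_0}}<2^{(N+1)^n}\qquad\text{whenever } m_0<n.\tag{1}$$

### 4.2 One step

Let $d$ be a closed run derivation of $\Theta\vdash\Gamma$. Write $\lVert d\rVert$ for the value of $\lVert\Theta\rVert$, and $\Gamma(d)$ for $\Gamma$ without its literals. Call $d$ *live* if $\Gamma$ contains no true literal. Call $d$ *ready* if its last rule is (id), (tr), or the rule of a connective or quantifier.

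**Lemma 4.2.** If $d$ is live and not ready, there is a live $d'$ with $\Gamma(d')\subseteq\Gamma(d)$ and $\lVert d'\rVert\le\lVert d\rVert$ such that

$$\mu(d')<\mu(d)\qquad\text{or}\qquad\lVert d'\rVert<\lVert d\rVert .$$

The maximal depth of terms does not increase. E proves this under the hypothesis that the closed terms of $d$ evaluate within $W$. Then $d'$ is elementary in $d$ and $W$, and the closed terms of its end sequent evaluate within $W$.

*Proof.* Use induction on $d$. The last rule is not (ax), since $d$ is live. If the last rule is not a cut, proceed as follows.

- (wk), (size): take the premise. For (size), the displayed literal is false, so $\lVert d\rVert$ does not increase.
- (case): take the premise whose new literal is false.
- (let): substitute the numeral of the value of $t$ for $y$ in the premise. The new literal is false.
- $(\mathrm{ind}_n)$ at numerals $\vec m$: the literal $\neg(\bar m_0<\bar n)$ is false. Take $b[\vec m]$ and use (1).
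- (ind) at numerals $\vec m$: take $b[\vec m]$.

In the last case $\lVert d\rVert$ drops by one. In the other cases the weight drops.

Now let $d$ be a cut of $d_1$ and $d_2$ on $A$ and $\neg A$. If $A$ is a literal, take the premise whose cut formula is false. Otherwise both premises are live, and there are three cases, up to symmetry.

*(i) $d_1$ is not ready.* The induction hypothesis gives $d_1'$. If $\Gamma(d_1')$ is contained in $\Gamma(d_1)$ less one copy of $A$, take $d'=d_1'$. Otherwise $A$ occurs in $\Gamma(d'_1)$, and $d'$ is the cut of $d_1'$ with $d_2$. Either way $\mu(d')\le\mu(d_1')\mu(d_2)$ and $\lVert d'\rVert\le\lVert d'_1\rVert+\lVert d_2\rVert$.

*(ii) Both are ready, and $A$ is in the context of the last inference of $d_1$.* That inference is not (id), which has no context. Move the cut above it. For ($\&$) the cut goes into both premises, and otherwise into the premise that contains $A$. No eigenvariable condition fails, since the end sequent of $d_2$ is closed. The end sequent is unchanged. With $e=\mu(d_2)\ge2$, the weight changes from $(a+1)e$ to $ae+1$ for some $a$.

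*(iii) Both are ready, and both cut formulas are principal.*

- For $\otimes$ against ⅋, cut the premise of (⅋) with the two premises of ($\otimes$) in turn. The weight changes from $(a_1a_2+1)(a_3+1)$ to $a_1a_2a_3$.
- For $\&$ against $\oplus$, cut the two matching premises.
- For $\forall$ against $\exists$, the witness is a numeral $\bar n$, since $d$ is closed. Substitute it for the eigenvariable and cut the two premises. The hypothesis $\bar n$ passes from one side to the other, so the end sequent is unchanged.
- For (tr) against (tr), the side literals are false. So both clause conditions hold, with the same value of $x$. The premises therefore contain a sentence $\Phi(\vec v)$ and its negation. Cut them.
- Let one side be (id), with terms $s$ and $t$. These have the same value. The other side ends in (id) or (tr), with one of the two terms in its cut formula and in a false side inequation. Replace that term by the other one in these two places, and let $d'$ be the result.

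In the middle three cases the new weight is at most $(\mu(d_1)-1)(\mu(d_2)-1)$. In the last case it is the weight of one premise.

The construction follows one branch of $d$, evaluates closed terms of $d$, and makes one local change. The length of $d'$ is polynomial in $|d|+|W|$. The induction ranges over subderivations of $d$ and has an elementary induction formula, so it is available in E. ∎

### 4.3 Positions

The evaluation of closed terms is not elementary. A position therefore carries a bound $W$, which is raised by one exponential at a time.

**Definition 4.3.** A *position* is a tuple $P=(d,r,h,j,W)$. Here $d$ is a closed run derivation whose terms have depth at most $h/c$, and $j\le h$, and $W\ge\exp_j(d)$. The number $r$ is the *budget* of $P$.

$P$ *fits* a list $\Gamma$ of sentences if the end sequent $\Theta_d\vdash\Gamma_d$ of $d$ meets two conditions.

- The terms of $\Theta_d$ evaluate within $W$, and their values have total length at most $r$.
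- As a multiset, $\Gamma_d$ is contained in $\Gamma$ together with some literals that evaluate within $W$ and are false.

Put $\nu(P)=\mu(d)(h+1)+(h-j)$ and $u(P)=2^r-1$, so that $|u(P)|=r$. Fitting is an elementary relation.

**Lemma 4.4.** E proves that, if $P$ fits $\Gamma$, one of the following outcomes holds.

1. *Wait.* Some $P'$ with budget $r$ fits $\Gamma$.
2. *Pay.* $r\ge1$, and some $P'$ with budget $r-1$ fits $\Gamma$.
3. *Stop.* $\Gamma$ contains a literal that evaluates within $W$ and is true, or it contains $\neg\mathrm{Tr}(s)$ and $\mathrm{Tr}(t)$ where $s$ and $t$ evaluate within $W$ to the same number.
4. *Move.* $\Gamma$ is $A,\Delta$ up to order, and there are successor positions as in the table.

| $A$ | lists that the successors fit | budgets |
|---|---|---|
| $B_1\mathbin{⅋}B_2$ | $B_1,B_2,\Delta$ | $r$ |
| $B_1\oplus B_2$ | $B_i,\Delta$ for one $i$ | $r$ |
| $B_1\mathbin{\&}B_2$ | $B_i,\Delta$ for both $i$ | $r$ each |
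| $B_1\otimes B_2$ | $B_i,\Delta_i$ for both $i$, where $\Delta=\Delta_1,\Delta_2$ | $r_1+r_2\le r$ |
| $\exists x\,B$ | $B(\bar n),\Delta$ for one $n$ with $\lvert n\rvert\le r$ | $r-\lvert n\rvert$ |
| $\forall x\,B$ | $B(\bar n),\Delta$ for every $n$ | $r+\lvert n\rvert$ |
| $\pm\mathrm{Tr}(t)$ | $\pm\Phi(\vec n),\Delta$, where $\gamma(\vec n)$ holds and $t$ evaluates within $W$ to $n_0$ | $r$ |

In outcomes 1 and 4, each successor $P'$ has $\nu(P')<\nu(P)$. The outcome and its data are elementary functions of $P$ and $\Gamma$, and of $n$ in the row for $\forall$.

*Proof.* If $j<h$, wait, with $P'=(d,r,h,j+1,2^W)$.

Let $j=h$. The code $d$ bounds the numerals in it, so all closed terms of $d$ evaluate within $W$. If $\Gamma_d$ has a true literal, that literal lies in $\Gamma$, and the outcome is *stop*. Otherwise $d$ is live and $\Gamma(d)\subseteq\Gamma$.

Every successor will have the form $(d',r',h,0,\max(W,d'))$. Its $\nu$ is below $\nu(P)$ whenever $\mu(d')<\mu(d)$.

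If $d$ is not ready, take $d'$ from Lemma 4.2. Pay if $\lVert d'\rVert<\lVert d\rVert$, and wait otherwise.

If $d$ is (id), stop. If $d$ is any other ready derivation, move at its principal formula, with its premises as the $d'$. For ($\forall$), substitute $\bar n$ for the eigenvariable. For ($\otimes$) with premises $d_1,d_2$, take $r_i=\lVert d_i\rVert$, let $\Delta_2$ be the context of $d_2$ without its literals, and let $\Delta_1$ be the rest of $\Delta$. For (tr), the two conditions hold because the side literals are false. Premises weigh less than $d$. ∎

**Lemma 4.5.** There is a term $P_0(p)$ for which E proves: if $\mathrm{Chk}(p,x)$, then $P_0(p)$ has budget $|p|$ and fits the one-element list $x$.

*Proof.* Delete each (one) inference of $p$ and carry its token down to the root. At (case) and ($\&$), weaken so that the two contexts agree. No (one) lies in a body, so every rule on the way admits a context. Then substitute 0 for each variable that violates closedness. The result $d$ is a closed run derivation of $1,\dots,1\vdash x$. It has at most $|p|$ tokens, since $p$ is a tree in which every inference is written out. Take $P_0(p)=(d,|p|,c|p|,0,d)$. ∎

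## 5 Soundness in one sentence

**Theorem 5.1.** SUT derives $\vdash\neg\mathrm{Pr}(x),\mathrm{Tr}(x)$, and hence proves

$$\forall x\,(\mathrm{Pr}(x)\to\mathrm{Tr}(x)).$$

*Proof.* The derivation is a single induction that follows Lemma 4.4. It cannot use an auxiliary induction to rearrange a list under Tr, because every use of such a lemma would cost a token. The rearranging is therefore part of the main induction.

*Lists under Tr.* For a list $\Gamma=A_1,\dots,A_\ell$ of sentences, write $\mathrm{Tr}[\Gamma]$ for Tr applied to the code of
$$A_1\mathbin{⅋}(\cdots\mathbin{⅋}(A_\ell\mathbin{⅋}0\ne0)\cdots).$$
Lists and sentences are given here by terms. The rule (⅋) is invertible, by a cut with $\vdash\neg X\otimes\neg Y,X,Y$. So Lemma 3.5(1) gives two fixed pure derivations, valid under the assumption that the terms code lists and sentences.

- **(L1)** $\mathrm{Tr}[A,\Delta]$ can be exchanged for the two formulas $\mathrm{Tr}(\ulcorner A\urcorner),\ \mathrm{Tr}[\Delta]$, in either direction.
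- **(L2)** $\mathrm{Tr}[\,]$, for the empty list, can be added by weakening and removed by cut.

*States.* A *state* is a triple $\sigma=(P,\Gamma,i)$ such that $P$ fits $\Gamma$ and $i$ is at most the length $\ell$ of $\Gamma$. The outcome of Lemma 4.4 at $(P,\Gamma)$ assigns each member of $\Gamma$ to one of three boxes.

- Box 3 receives the formula $A$ of a move, or the true literal or the formula $\mathrm{Tr}(t)$ of a stop.
- Box 2 receives $\Delta_2$ in a $\otimes$ move, or the formula $\neg\mathrm{Tr}(s)$ of a stop.
- Box 1 receives everything else.

Let $L_0(\sigma)$ be $\Gamma$ without its first $i$ members. For $k=1,2,3$, let $L_k(\sigma)$ list, in reverse order, those of the first $i$ members that belong to box $k$. Put $m=\nu(P)+\ell$ and
$$\lambda(\sigma)=\nu(P)(m+1)+(\ell-i).$$
Raising $i$ lowers $\lambda$. Also let $\sigma'=(P',\Gamma',0)$, where $\nu(P')<\nu(P)$ and $\Gamma'$ has length $\ell'\le\ell+1$. Then $\ell'\le m'\le m$, and so
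$$\lambda(\sigma')\le(\nu(P)-1)(m+1)+m<\lambda(\sigma).\tag{2}$$

*The induction.* Apply Lemma 3.4(4), with the counter $\lambda$, to the sequent
$$S(\sigma):\qquad u(P)\vdash\neg\mathrm{State}(\sigma),\ \mathrm{Tr}[L_0],\ \mathrm{Tr}[L_1],\ \mathrm{Tr}[L_2],\ \mathrm{Tr}[L_3].$$
Work under the assumption $\mathrm{State}(\sigma)$. Split into finitely many elementary cases, according to whether $i<\ell$, the box of the next member, the outcome, the form of $A$ and the truth clause.

Suppose $i<\ell$, and the head of $L_0$ belongs to box $k$. Make a free call at $(P,\Gamma,i+1)$. By (L1), detach that sentence from the $k$th list and attach it to the list with index 0. This gives $S(\sigma)$.

Suppose $i=\ell$. By (L2), a call at a state $(P',\Gamma',0)$ gives
$$u(P')\vdash\mathrm{Tr}[\Gamma'],\tag{3}$$
with one more token if the call is paid. Except in outcome 2, the call can be free, by (2).

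*Wait.* Use (3) with $\Gamma'=L_1$. The budget is the same, so (size) and (L2) give $S(\sigma)$.

*Pay.* Use a paid call with $\Gamma'=L_1$. Its typing hypotheses are $1$ and $u(P')$. Their total length is $1+(r-1)=r$, so (size) replaces them by $u(P)$.

*Stop.* For a true literal $\delta$, the truth clause for literals, with $w=W$, gives $\mathrm{Tr}(\ulcorner\delta\urcorner)$. For $\neg\mathrm{Tr}(s)$ and $\mathrm{Tr}(t)$ with common value $n$, start from $\vdash\neg\mathrm{Tr}(n),\mathrm{Tr}(n)$. The clauses for $\neg\mathrm{Tr}$ and Tr turn this into $\vdash\mathrm{Tr}(\ulcorner\neg\mathrm{Tr}(s)\urcorner),\ \mathrm{Tr}(\ulcorner\mathrm{Tr}(t)\urcorner)$. In both cases (L1) and weakening give $S(\sigma)$.

*Move.* By (L1) and (L2), it suffices to derive
$$u(P)\vdash\mathrm{Tr}(\ulcorner A\urcorner),\ \mathrm{Tr}[L_1],\ \mathrm{Tr}[L_2],$$
where $L_2$ is empty unless $A$ is a $\otimes$ formula. Use (3) at each successor, with the new sentences at the front of the list, and detach them by (L1).

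- Let $A=B_1\otimes B_2$. The two calls give $u(P_k)\vdash\mathrm{Tr}(\ulcorner B_k\urcorner),\mathrm{Tr}[L_k]$ for $k=1,2$. Apply ($\otimes$) and the truth clause for $\otimes$. Then apply (size), using $r_1+r_2\le r$.
- For ⅋, $\&$ and $\oplus$, apply the rule of that connective and then its truth clause. The budget is unchanged.
- Let $A=\exists x\,B$, with witness $n$. The call gives $u(P')\vdash\mathrm{Tr}(\mathrm{inst}(\ulcorner A\urcorner,n)),\mathrm{Tr}[L_1]$. Apply ($\exists$) at the term $n$ and then the truth clause. The typing hypotheses $u(P'),n$ have total length $r$.
- Let $A=\forall x\,B$. Take a fresh variable $y$ and call the successor $P'(y)$. Its budget is $r+|y|$, so (size) gives
$$u(P),y\vdash\mathrm{Tr}(\mathrm{inst}(\ulcorner A\urcorner,y)),\ \mathrm{Tr}[L_1].$$
E refutes every side literal that contains $y$ from the case assumptions, and these do not contain $y$. So ($\forall$) applies. Finish with the truth clause.
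- Let $A=\pm\mathrm{Tr}(t)$. The call gives Tr of the numeral instance of $\pm\Phi$ at $\vec n$. Lemma 3.5(2), for the fixed formula $\pm\Phi$, gives $\pm\Phi(\vec n)$. Since $\gamma(\vec n)$ holds, Lemma 3.5(1) gives $\pm\mathrm{Tr}(n_0)$. Since $t$ evaluates within $W$ to $n_0$, it then gives $\mathrm{Tr}(\ulcorner A\urcorner)$.

No step used (one). Lemma 3.4(4) therefore yields $1+S(\sigma)$ at every term $\sigma$.

*Conclusion.* Take $\sigma=(P_0(p),x,0)$. By Lemma 4.5, (L1), (L2) and (size),
$$1,p\vdash\neg\mathrm{Chk}(p,x),\ \mathrm{Tr}(x).$$
Apply (one) and ($\forall$) to get $\vdash\neg\mathrm{Pr}(x),\mathrm{Tr}(x)$. The rules (⅋), (wk) and ($\forall$) give the sentence. ∎

The theorem covers its own proof. That proof makes a paid call only when the derivation it is running has given up a unit of budget. So it can run itself without exhausting its hypotheses.

**Corollary 5.2.** For every formula $A(\vec y)$, with or without Tr, SUT proves $\forall\vec y\,(\mathrm{Pr}(\ulcorner A(\dot{\vec y})\urcorner)\to A(\vec y))$. In particular, it proves $\neg\mathrm{Pr}(\ulcorner0=1\urcorner)$.

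*Proof.* Substitute $\ulcorner A(\dot{\vec y})\urcorner$ for $x$ in Theorem 5.1, and cut with Lemma 3.5(2). ∎

## 6 Reflection without truth, and consistency

For a fixed formula without Tr, the number of moves is bounded in advance. Circular calls are then not needed.

**Theorem 6.1.** For every Tr-free formula $A(\vec y)$, SUA proves
$$\forall\vec y\,\big(\mathrm{Pr}(\ulcorner A(\dot{\vec y})\urcorner)\to A(\vec y)\big).$$
Since E proves that SUA proofs are SUT proofs, SUA proves its own uniform reflection principle.

*Proof.* Write $1^K$ for $K$ tokens. The claim is that for every list $\Gamma(\vec y)$ of Tr-free formulas there are a number $K_\Gamma$ and a pure SUA derivation of
$$1^{K_\Gamma},u(P)\vdash\neg\big(P\text{ fits }\ulcorner\Gamma(\dot{\vec y})\urcorner\big),\ \Gamma(\vec y).\tag{4}$$

Use induction, in the metatheory, on the number of connectives and quantifiers in $\Gamma$. A move leads from $\Gamma$ to one of finitely many lists $\Gamma'$, where the instance of a quantifier is written with a new variable. Each $\Gamma'$ has fewer connectives and quantifiers, because no formula is duplicated. Let $K$ be twice the largest $K_{\Gamma'}$, or 0 if there is none. Let $S(P,\vec y)$ be (4) with $K$ tokens. Apply Lemma 3.4(4) to $S$, with the counter $\nu(P)$ and with the budget of $P$ as $\rho$. Split on the outcome of Lemma 4.4.

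- *Wait.* Make a free call. It lowers $\nu$ and keeps $\rho$.
- *Pay.* Make a paid call, and take its token from $u(P)$ by (size). It lowers $\rho$.
- *Stop.* Tr is absent, so the numeral instance of a literal $\delta(\vec y)$ of $\Gamma$ is true. By §2.3, E proves $\delta(\vec y)$ from this.
- *Move.* Split on the finitely many choices of $A$, of a disjunct and of a partition. Substitute the successor positions into (4) for the lists $\Gamma'$, together with the witness in the case of $\exists$. Apply the rule for the main connective or quantifier of $A$. The budgets are matched by (size), as in Theorem 5.1. At most two instances of (4) are combined, so $K$ tokens suffice.

The induction is well-founded, and it gives (4) with $K_\Gamma=K+1$. Now take $\Gamma=A$ and $P=P_0(p)$. Lemma 4.5, (size) and $K_\Gamma$ uses of (one) give
$$p\vdash\neg\mathrm{Chk}(p,\ulcorner A(\dot{\vec y})\urcorner),\ A(\vec y).$$
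Finish by ($\forall$), (⅋) and weakening. ∎

**Corollary 6.2.** SUT and SUA prove the same Tr-free sentences, and these sentences are true. In particular, SUT is consistent.

*Proof.* If SUT proves a Tr-free $A$, then SUA proves $\mathrm{Pr}(\ulcorner A\urcorner)$ by §3.2. So SUA proves $A$, by Theorem 6.1, and $A$ is true by Proposition 3.6. If SUT proved any sentence and its negation, cut and weakening would give $0=1$. ∎

**Corollary 6.3.** Let $V$ be a consistent, elementarily axiomatized extension of EA. For a suitable E, the theories SUA and SUT prove every theorem $\forall x\,\delta(x)$ of $V$ with $\delta$ elementary, and Theorems 5.1 and 6.1 hold for them.

*Proof.* Add to $\mathrm E_0$ the true clause "$x$ is not a $V$-proof of $0=1$". By provable $\Sigma_1$-completeness, E proves every $\Pi_1$ theorem of $V$. Use Lemma 3.4(1). ∎

Gödel's first theorem stands. Reflection at $G$ gives $\vdash G,G$, so SUT proves $G\mathbin{⅋}G$. It does not prove $G$, since it would then prove $\mathrm{Pr}(\ulcorner G\urcorner)$ as well. Montague's argument fails by exactly this one contraction.

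## 7 The derivability conditions

Let $\mathrm{Chk}^+$ and $\mathrm{Pr}^+$ belong to SUT with one more rule, (nec): from a proof of a sentence $A$, infer $\vdash\mathrm{Pr}^+(\ulcorner A\urcorner)$. Like (one), this rule is not allowed in bodies. The checker needs only the code of $\mathrm{Pr}^+$, and the usual closed diagonal term supplies it.

The rule adds no theorems. Its conclusion is a true sentence $\exists p\,\delta(p)$, which SUT already proves. Write $\Box A$ for $\mathrm{Pr}^+(\ulcorner A\urcorner)$.

**Theorem 7.1.** SUT proves $\forall x(\mathrm{Pr}^+(x)\to\mathrm{Tr}(x))$. It proves $\Box A$ whenever it proves $A$. For all sentences $A$ and $B$, it proves
$$\Box(A\to B)\to(\Box A\to\Box B),\qquad\Box A\to\Box\Box A,\qquad\Box A\to A .$$

*Proof.* Theorem 5.1 used only Lemma 4.5 about the checker, so it suffices to extend that lemma. Consider a (nec) inference of $p$ with no (nec) below it, and let its premise be the proof $q$ of $B$. Replace it by the derivation of
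$$\bar q\vdash\neg\mathrm{Chk}^+(\bar q,\ulcorner B\urcorner),\ \Box B$$
from (ax) and ($\exists$). Carry $\bar q$ and the false literal down to the root, along with the tokens. The proofs $q$ and the labels of the remaining (one) inferences are disjoint substrings of $p$. So the typing hypotheses have total length at most $|p|$. The false literals are instances of one fixed literal, so they evaluate within an elementary function of $p$. Start with a $W$ at least that large.

Soundness and $\Box A\to A$ follow. Necessitation follows from §3.2.

Proofs $p$ of $A\to B$ and $q$ of $A$ combine, by a fixed pattern of cuts, into a proof of $B$ of length at most $|p|+|q|+k$. Here $k$ depends only on $A$ and $B$. Likewise, one (nec) inference turns a proof $p$ of $A$ into a proof of $\Box A$ of length at most $|p|+k$. E proves both facts. So ($\exists$), (size), $k$ uses of (one) and ($\forall$) give the other two principles. ∎

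These are the modal principles that Gödel [10] proposed for provability. He observed that over classical logic they cannot describe provability in a fixed formal arithmetic.

## 8 The limits

SUT proves $\forall x\forall y\exists z\,(z=x\cdot y)$, but that sentence cannot be instantiated twice from one typing hypothesis. Its proofs are also trees, so a lemma that is used twice is written twice. Neither restriction can be lifted.

**Theorem 8.1.**

1. Let $T$ be SUA or SUT with finitely many further sentences as axioms, and with its own checker coded as in §2.3. Let $f$ be a term such that E proves $f(x)>x$, and suppose $|f(n)|-|n|\to\infty$. If $T$ proves $\forall x\exists y\,(y=f(x))$ and its own uniform reflection principle, then $T$ is inconsistent.
2. Let proofs instead be lists of sequents, each following from earlier ones, again coded as strings. SUT does not prove uniform reflection for this checker.

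*Proof.* (1) Let $\mathrm{It}(z,x,y)$ say that $y$ is the result of applying $f$ to $x$ exactly $2^z$ times. This relation is elementary, since $f(x)>x$. Let $D(z)$ be $\forall x\exists y\,\mathrm{It}(z,x,y)$. Then $T$ proves $D(0)$. Composition gives a fixed derivation of
$$\vdash z'\ne z+1,\ \neg D(z),\ \neg D(z),\ D(z').$$
So $D(\bar\imath)$ has a proof of length $\ell_i$, where $\ell_{i+1}\le2\ell_i+O(\log(i+2))$. Hence $\ell_i=O(2^i)$.

By diagonalization, choose a term $g$ for which E proves $g(z)=\ulcorner F(\dot z)\urcorner$. Here $F(z)$ is $\forall p\,\neg H(p,z)$, and $H(p,z)$ is the elementary condition
$$\mathrm{Chk}_T(p,g(z)),\ \text{ and no } y<p \text{ satisfies } \mathrm{It}(z,0,y).$$
Assume $H(p,z)$. One typing hypothesis $p$ and reflection give $F(z)$. A second one instantiates $F(z)$ at $p$. So $T$ derives $p,p\vdash\neg H(p,z)$. E proves that $H(p,z)$ and $\mathrm{It}(z,0,y)$ imply $p\le y$. So (size) gives
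$$p,y\vdash\neg H(p,z),\ \neg\mathrm{It}(z,0,y).$$
The quantifier rules now give a fixed derivation of $\vdash\neg D(z),F(z)$.

Thus $F(\bar\imath)$ has a proof $p_i$ with $|p_i|=O(2^i)$. By the hypothesis on $f$, the ratio $|f^{(n)}(0)|/n$ tends to infinity. So $p_i\le f^{(2^i)}(0)$ for large $i$. For such $i$, the sentence $H(\bar p_i,\bar\imath)$ is true, and $T$ proves $\neg F(\bar\imath)$ as well.

(2) Repeat the argument with $f(x)=2x+1$, which SUT proves total. With reusable lines, $F(\bar\imath)$ would have a proof of length polynomial in $i$, whereas $|f^{(2^i)}(0)|=2^i$. Lists prove the same sentences as trees, so this contradicts Corollary 6.2. ∎

Sharing a subproof is itself a form of contraction, since it duplicates the uses of (one) inside that subproof. Part 2 shows that the main theorems depend on the proof format. They are theorems about Gentzen's usual format.

## 9 Related work

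**Self-verifying theories.** Pudlák [20] proved the second theorem for all consistent recursively enumerable extensions of Robinson arithmetic. Willard [23] obtained classical theories that prove their consistency, using a self-referential axiom and giving up the totality of some arithmetic operations. Pakhomov [19] removed the self-referential axiom, in a set theory without a total successor. His proof builds a finite model of the axioms that occur in a given proof. Montague's theorem prevents all these theories from proving full reflection.

**Contraction and the second theorem.** The closest earlier work is that of Beklemishev and Shamkanov [4], who identified the role of contraction in Gödel's argument. The formalized second theorem fails in their affine modal system, although that system does not prove its consistency. They report that a version of Peano arithmetic over affine logic still admits contraction for provability statements, and they note the lack of a convincing mathematical example. The typing premises of RGA are what prevent that contraction here. Equations still contract, but an existential statement carries a typing hypothesis for its witness, and that hypothesis does not.

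**Truth and validity.** The consistency of naive principles without contraction, by cut elimination, goes back to Grišin [11]. Zardini [24] develops the approach for truth. Field [6] surveys where the internal soundness argument breaks down in various theories of truth. Beall and Murzi [3] ask for a validity predicate that holds of every derivable argument and also detaches. Field [7] replies by appeal to the second theorem, and Ford [8, §12] finds the reply confirmed in RGA. In SUT, $\mathrm{Pr}(\ulcorner A\to B\urcorner)$ has both properties, by §3.2 and Corollary 5.2.

**Borrowed tools.** Paying for the length of data with tokens that a recursion cannot create is Hofmann's idea [13], developed as an arithmetic in [1]. Paid calls are modelled on Nakano's guarded recursion [18] and on the consumable credits of program logics [2, 22]. Reading affine formulas as games is due to Blass [5], and Japaridze [14] builds arithmetics on such a reading. Stepwise normalization with waiting steps follows Mints [16]. Theorem 6.1 adapts the classical route from cut elimination to reflection [15]. Theorem 8.1 uses a finite Gödel sentence in the manner of Friedman and Pudlák [21].

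## 10 Conclusion

Ford showed that truth-value gaps change the form of Gödel's argument and leave its conclusion intact. Counting the uses of his typing hypotheses changes the conclusion. SUT is consistent, has transparent type-free truth, and proves in one sentence that everything it proves is true. Its fragment SUA lies inside Peano arithmetic and proves its own uniform reflection principle. The price is that a number cannot be used twice, and Theorem 8.1 shows that the permitted rate of growth cannot be improved.

**Open questions.**

- Are circular calls necessary for the single sentence? I expect so, since the sentence can be instantiated at its own proof, but this is not proved here.
- What is the full provability logic of $\mathrm{Pr}^+$? Theorem 7.1 gives only a lower bound.
- Does the construction extend to RGA's own language, in which every formula is an untyped program?
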